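# Local maximum points of residual functions and a renorming of $\ell_2$ without nonzero Chebyshev subspaces of infinite codimension

Claude

*Autonomous unpublished manuscript*

**Abstract** We study residual functions $x\mapsto\|A(x)-b\|$, where $A$ is a continuous linear operator with values in a real Banach space $Y$. Bagdasar and Popovici proved that $Y$ is strictly convex exactly when no such function with $A\neq0$ has a local maximum point. Without strict convexity, consider the ranges of the nonzero finite-rank operators for which a local maximum point exists for some $b$. If $Y$ is separable and infinite-dimensional, we prove that a family of nonzero finite-dimensional subspaces arises in this way from an equivalent norm if and only if it is analytic and closed under passing to nonzero subspaces. The family of all nonzero finite-dimensional subspaces arises in every infinite-dimensional Banach space. On $\ell_p$, $1<p<\infty$, we construct an equivalent norm for which each nonempty compact convex subset of each closed subspace $M$ of infinite codimension is the set of best approximations from $M$ to some point. In particular, no nonzero subspace of infinite codimension is Chebyshev. This construction uses the distortion theorem of Odell and Schlumprecht.

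**Keywords** Local maximum point · Residual function · Strictly convex space · Chebyshev subspace · Analytic set · Distortion

## 1 Introduction

A least squares problem, posed in an arbitrary norm, asks for the minimum points of
$$f_{A,b}(x)=\|A(x)-b\|.$$
From an extremal principle for explicitly quasiconvex functions, Bagdasar and Popovici [1] deduced that a local maximum point of $f_{A,b}$ must be an interior point of the solution set. They also showed that the target space is strictly convex if and only if such points occur only for $A=0$. This leaves two questions when the norm is not strictly convex. For which operators can a local maximum point occur? Which solution sets are possible?

In finite dimensions there is a strong restriction. By a theorem of Ewald, Larman and Rogers [4], the directions of the segments on the boundary of a convex body form a null set. Hence almost every line is a Chebyshev subspace, meaning that every point has exactly one best approximation from it. In infinite dimensions there are examples of the opposite behaviour. Krein showed that $L_1[0,1]$ has no nonzero finite-dimensional Chebyshev subspace (see Singer [13]). Garkavi [5] found a nonseparable Banach space with no nontrivial Chebyshev subspace. The work closest to ours is that of Ørno [12], who constructed a separable reflexive space with no nonzero finite-dimensional Chebyshev subspace.

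We prove three results. In each of them the new norm can be taken arbitrarily close to the given one.

- In every separable infinite-dimensional Banach space, the ranges of the finite-rank operators that admit a local maximum point can be prescribed exactly. The only restrictions are that the family be analytic and closed under passing to nonzero subspaces (Theorem 4.1). Strict convexity is the case of the empty family.
- Every infinite-dimensional Banach space has an equivalent norm for which all finite-rank operators admit a local maximum point (Theorem 3.2). Thus the conclusion of Ewald, Larman and Rogers fails completely, after renorming, in every such space.
- Every space isomorphic to $\ell_p$, $1<p<\infty$, has an equivalent norm for which every nonempty compact convex subset of every closed subspace $M$ of infinite codimension is a set of best approximations from $M$ (Corollary 4.3).

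To our knowledge, the last result gives the first infinite-dimensional reflexive space whose nonzero Chebyshev subspaces all have finite codimension. Some condition on the codimension is needed, because separable reflexive spaces always have Chebyshev hyperplanes.

The method is to label a set of supporting functionals by sequences of integers, in a uniformly continuous way, so that the annihilator of each subspace under consideration contains every label. We then attach to a functional the face named by its label. For finite-dimensional subspaces the labelling comes from the Josefson–Nissenzweig theorem [7, 10]. For subspaces of infinite codimension in $\ell_p$ it comes from the asymptotic sets of Odell and Schlumprecht [11]. Conversely, the quantitative form of our result implies that $\ell_2$ is distortable (Remark 4.2). Recording an earlier vector in the index of a later one is an idea of Maurey and Rosenthal [9], which Gowers and Maurey [6] applied to asymptotic sets. Analytic sets were encoded in equivalent norms by Bossard, Godefroy and Kaufman [2], in order to determine the complexity of classes of norms.

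Section 2 fixes the notation and states the results that we quote. Section 3 constructs the labellings and the norms. Section 4 applies them to residual functions and Chebyshev subspaces.

## 2 Preliminaries

All spaces are real. We write $(Y,\|\cdot\|)$ for a Banach space, $B$ for its closed unit ball, and $M^\perp\subseteq Y^*$ for the annihilator of a subspace $M$. A norm $\nu$ on $Y$ is *$\varepsilon$-close* to $\|\cdot\|$ if
$$(1+\varepsilon)^{-1}\|\cdot\|\le\nu\le(1+\varepsilon)\|\cdot\|.$$

Let $\nu$ be an equivalent norm, with unit sphere $S_\nu$. For a closed subspace $M$ and $b\in Y$, put
$$P_M(b)=\{m\in M\mid \nu(m-b)=\operatorname{dist}_\nu(b,M)\}.$$
The subspace $M$ is called

- *Chebyshev*, if $P_M(b)$ is a singleton for every $b\in Y$;
- *flat*, if $x+\delta(B\cap M)\subseteq S_\nu$ for some $x\in Y$ and $\delta>0$.

By an operator we mean a continuous linear map $A:X\to Y$, where $X$ is a topological linear space. Its residual functions are $f_{A,b}(x)=\nu(A(x)-b)$. We say that $A$ *admits a local maximum point* if $f_{A,b}$ has one for some $b\in Y$.

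**Lemma 2.1** *Let $A:X\to Y$ be an operator and let $M$ be the closure of $\operatorname{Im}(A)$.*

1° *We have $\operatorname{argmin}f_{A,b}=A^{-1}(P_M(b))$, and the local maximum points of $f_{A,b}$ are the interior points of this set.*

2° *If $A\ne0$ has finite rank, then $A$ admits a local maximum point if and only if $M$ is flat. In that case $M$ is not Chebyshev.*

*Proof* The equality in 1° holds because $\inf f_{A,b}=\operatorname{dist}_\nu(b,M)$. The second part of 1° is [1, Corollary 3.2], applied to the convex function $f_{A,b}$.

For 2°, let $x^0$ be a local maximum point of $f_{A,b}$. By 1°, the convex set $P_M(b)-A(x^0)$ is absorbing in $M$. As $M$ is finite-dimensional, $P_M(b)$ has an interior point relative to $M$. So $M$ is not Chebyshev, and $c=\operatorname{dist}_\nu(b,M)>0$. The inclusion $c^{-1}(P_M(b)-b)\subseteq S_\nu$ shows that $M$ is flat. Conversely, if $x+\delta(B\cap M)\subseteq S_\nu$, then $f_{A,-x}$ is constant on the neighborhood $A^{-1}(\delta B)$ of the origin. □

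Let $\mathcal N=\mathbb N^{\mathbb N}$, with a complete metric inducing the product topology. We denote by $\sigma(k)$ the $k$-th term of $\sigma\in\mathcal N$ and by $\sigma|k$ its first $k$ terms, so that $\sigma|0$ is empty. A subset of a Polish space is *analytic* if it is empty or a continuous image of $\mathcal N$. Borel sets are analytic, and so are continuous images and countable unions of analytic sets (see Kechris [8]).

Let $\mathcal C(Y)$ be the family of nonempty compact convex subsets of $Y$, with the Hausdorff metric $d_H$. It is a Polish space when $Y$ is separable. We use the following standard reparametrization.

**Lemma 2.2** *Let $Y$ be separable, let $\mathcal K\subseteq\mathcal C(Y)$ be nonempty and analytic, and let $\eta_k>0$ for $k\ge1$. There is a surjection $\sigma\mapsto C_\sigma$ of $\mathcal N$ onto $\mathcal K$ such that $d_H(C_\sigma,C_\tau)\le\eta_k$ whenever $k\geq 1$ and $\sigma|k=\tau|k$.*

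*Proof* Let $h:\mathcal N\to\mathcal K$ be a continuous surjection. By the Lindelöf property we can choose nonempty open sets $U_a\subseteq\mathcal N$, indexed by finite sequences $a$ of positive integers and not necessarily distinct, such that
$$U_\emptyset=\mathcal N,\qquad U_a=\bigcup_nU_{(a,n)},\qquad \operatorname{cl}U_{(a,n)}\subseteq U_a,$$
and such that $\operatorname{diam}U_a\le1/k$ and $\operatorname{diam}h(U_a)\le\eta_k$ when $a$ has length $k\ge1$. For each $\sigma$, the set $\bigcap_kU_{\sigma|k}$ consists of one point, and every point of $\mathcal N$ arises in this way. Let $C_\sigma$ be the image of that point under $h$. □

Our constructions rest on two known theorems.

**Theorem 2.1** (Josefson [7], Nissenzweig [10]) *The dual of every infinite-dimensional Banach space contains a weak\* null sequence of unit vectors.*

**Theorem 2.2** (Odell and Schlumprecht [11]) *Let $1<q<\infty$. There are subsets $\Lambda_1,\Lambda_2,\dots$ of the unit sphere of $(\ell_q,|\cdot|_q)$, each meeting every infinite-dimensional closed subspace, such that*
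$$|g\pm g'|_q\ge\tfrac12\quad\text{whenever } g\in\Lambda_n,\ g'\in\Lambda_m,\ n\ne m.$$

*Remark 2.1* Theorem 2.2 is a weak form of the existence of nearly biorthogonal asymptotic sets, proved in [11] (see also [6, Section 1]). Near biorthogonality provides sets with separation at least $3/4$ that come arbitrarily close to every infinite-dimensional closed subspace. Their $1/8$-neighborhoods in the sphere have the stated properties.

## 3 Norms with prescribed faces

Let $0<\kappa\le1$. A *$\kappa$-code* in $Y$ is a family $(x_s,\varphi_s,\sigma^s)_{s\in S}$ in $Y\times Y^*\times\mathcal N$ with the following properties.

(C1) $\|x_s\|\le1+\kappa$, $\|\varphi_s\|\le1+\kappa$ and $\varphi_s(x_t)\le\varphi_s(x_s)=1$ for all $s,t\in S$.

(C2) $\inf_{s,t\in S}\varphi_s(x_t)>-1$.

(C3) For each $k\ge1$ there is $\gamma_k>0$ such that $\varphi_s(x_t)>1-\gamma_k$ implies $\sigma^s|k=\sigma^t|k$ and $\|x_s-x_t\|\le1/k$.

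The code *reaches* a subspace $M$ if for every $\sigma\in\mathcal N$ there is $s\in S$ with $\sigma^s=\sigma$ and $\varphi_s\in M^\perp$.

**Lemma 3.1** *Every infinite-dimensional Banach space $Y$ has a $\kappa$-code that reaches all finite-dimensional subspaces. The code can be chosen so that $\varphi_s=\psi_s\circ T$, where $T:Y\to c_0$ is a fixed operator with $\|T\|\le1$, and $\psi_s\in c_0^*$ satisfies $\|\psi_s\|\le2$.*

*Proof* Let $(g_n)$ be a weak\* null sequence of unit vectors in $Y^*$. For every finite-dimensional subspace $E\subseteq Y^*$ we have $\liminf_n\operatorname{dist}(g_n,E)\ge1/2$. Otherwise, along a subsequence, $\|g_n-e_n\|\le c<1/2$ with $e_n\in E$ and $e_n\to e$. Weak\* lower semicontinuity would give $\|e\|\le c$, whence $1\le2c$.

The number $\operatorname{dist}(g_n,E)$ is the norm of the restriction of $g_n$ to the common kernel of $E$. Passing inductively to a subsequence, we therefore obtain $v_n\in Y$ with
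$$\|v_n\|\le3,\qquad g_n(v_n)=1,\qquad g_m(v_n)=0\ \ (m<n),\qquad |g_m(v_n)|\le\tfrac14\ \ (m>n).$$
Put $\rho=\kappa/4$. Choose $w_n$ with $g_n(w_n)=1$ and $\|w_n\|\le1+\rho/4$, and let $u_n=(1-\rho)w_n+\rho v_n$. Then
$$\|u_n\|\le1+3\rho,\qquad g_n(u_n)=1,\qquad |g_m(u_n)|\le1-\rho/2\quad(m\ne n).$$

*Definition of the code.* Let $H$ be the countable set of finite sums $\sum a_mg_m$ with rational coefficients and $\sum|a_m|\le1/24$. Choose a sequence $(\pi(n),h_n)$ in which every element of $\mathbb N\times H$ occurs infinitely often and $h_n\in\operatorname{span}\{g_m\mid m<n\}$. The last condition is arranged by inserting copies of $(1,0)$.

Let $\beta_2=\rho/100$ and $\beta_{k+1}=\beta_k^2/100$. Let $S$ be the set of strictly increasing sequences $s=(n_k)$ of positive integers, and put
$$f_s=g_{n_1}+\sum_{k\ge2}\beta_k(g_{n_k}+h_{n_k}),\qquad x_s=u_{n_1}+\sum_{k\ge2}\beta_kv_{n_k},\qquad \sigma^s(k)=\pi(n_k).$$
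For $k\ge2$ we have $\sum_{j\ge k}\beta_j\le\frac43\beta_k$. So the tails of the two series from index $k$ on have norms at most $2\beta_k$ and $4\beta_k$, respectively. In particular, $\|f_s\|\le1+2\beta_2$ and $\|x_s\|\le1+\kappa\le2$. For $s=(n_k)$ and $t=(m_k)$ it follows that
$$|f_s(x_t)-g_{n_1}(u_{m_1})|\le8\beta_2\le\rho/10.\tag{3.1}$$

Thus $a_s=f_s(x_s)$ satisfies $|a_s-1|\le\rho/10$. Define $\varphi_s=f_s/a_s$. Then $\varphi_s=\sum_mc_mg_m$ with $\sum|c_m|\le(1+2\beta_2)/a_s\le1+\rho$. This bounds $\|\varphi_s\|$ and gives the required factorization through $T(y)=(g_m(y))_m$.

*Verification of* (C1)–(C3). If $n_1\ne m_1$, then (3.1) gives $|f_s(x_t)|\le a_s-\rho/4$, and hence
$$|\varphi_s(x_t)|\le1-\rho/8.\tag{3.2}$$
If $n_1=m_1$, then $\varphi_s(x_t)>0$ by (3.1). This proves (C2).

Suppose that $s$ and $t$ first differ at an index $k\ge2$, and let $v=v_{n_k}-v_{m_k}$. The first $k-1$ terms of $f_s$ vanish at $v$, since $n_k$ and $m_k$ both exceed $n_{k-1}$. Therefore
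$$f_s(v)\ge\beta_k\left(1-\tfrac14-\tfrac6{24}\right)-12\beta_{k+1}=\tfrac12\beta_k-12\beta_{k+1}.$$
Since $\|x_s-x_t-\beta_kv\|\le8\beta_{k+1}$, we get
$$f_s(x_s-x_t)\ge\tfrac12\beta_k^2-28\beta_{k+1}\ge\tfrac15\beta_k^2,$$
and so
$$\varphi_s(x_t)\le1-\beta_k^2/10.\tag{3.3}$$
Now (C1) follows from (3.2) and (3.3). These estimates also show that $s$ and $t$ share their first $k$ terms whenever $\varphi_s(x_t)$ is close enough to $1$, depending only on $k$. In that case $\sigma^s|k=\sigma^t|k$ and $\|x_s-x_t\|\le8\beta_{k+1}\le1/k$. This proves (C3).

*Reaching a subspace.* Let $M$ be finite-dimensional and let $\sigma\in\mathcal N$. In the finite-dimensional space $V=\operatorname{span}\{g_m|_M\mid m\in\mathbb N\}$, the closure $K$ of $\{h|_M\mid h\in H\}$ is a bounded convex symmetric neighborhood of zero. Moreover, $g_n|_M\to0$. We choose $n_1<n_2<\cdots$ with $\pi(n_k)=\sigma(k)$ so that the restriction $r_k$ to $M$ of the $k$-th partial sum of $f_s$ lies in $\beta_{k+1}K$.

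For $k=1$, any sufficiently large $n_1$ with $\pi(n_1)=\sigma(1)$ will do. Suppose that $r_{k-1}\in\beta_kK$. There is $h\in H$ with
$$r_{k-1}+\beta_kh|_M\in\tfrac12\beta_{k+1}K.$$
Take $n_k>n_{k-1}$ with $(\pi(n_k),h_{n_k})=(\sigma(k),h)$, so large that $\beta_kg_{n_k}|_M\in\frac12\beta_{k+1}K$. Then $r_k\in\beta_{k+1}K$. In the limit, $\varphi_s\in M^\perp$ and $\sigma^s=\sigma$. □

**Lemma 3.2** *Let $Y$ be isomorphic to $\ell_p$, $1<p<\infty$, and suppose that both $Y$ and $Y^*$ are uniformly convex. Then $Y$ has a $\kappa$-code that reaches all closed subspaces of infinite codimension.*

*Proof* Identify $Y^*$ with $\ell_q$, where $1/p+1/q=1$. The dual norm $\|\cdot\|$ is equivalent to $|\cdot|_q$. Let $R_n$ be the projection of $\ell_q$ onto the coordinates with index at least $n$, and let $\Lambda_n$ be the sets of Theorem 2.2. Fix $0<\beta<1/36$ such that
$$18\beta+\bigl(1-(1-18\beta)^q\bigr)^{1/q}<\tfrac12.\tag{3.4}$$
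Take a countable dense subset $Z$ of the unit sphere of $(\ell_q,|\cdot|_q)$, and a sequence $(\pi(n),d_n)$ in which every element of $\mathbb N\times Z$ occurs infinitely often.

Let $S$ consist of all sequences $s=(n_k,g_k)_{k\ge1}$ with $n_1<n_2<\cdots$ and
$$g_k\in\Lambda_{n_k},\qquad R_{n_k}g_k=g_k,\qquad |R_{n_k}g_j|_q\le\beta^k\ \ (j<k),\qquad |g_1-d_{n_2}|_q\le\tfrac14.\tag{3.5}$$
Define
$$f_s=\sum_{k\ge1}\beta^{k-1}g_k,\qquad \hat f_s=f_s/|f_s|_q,\qquad \sigma^s(k)=\pi(n_k).$$
Then $|f_s-g_1|_q\le2\beta$ and $|\hat f_s-g_1|_q\le4\beta$. Estimating the terms with $j<k$ by (3.5), and those with $j>k$ by their coefficients, gives
$$|R_mf_s-\beta^{k-1}R_mg_k|_q\le4\beta^k\qquad(m\ge n_k).\tag{3.6}$$

*Separation.* Let $t=(n_k',g_k')_{k\geq 1}$ be another element of $S$. We claim that
$$n_k\ne n_k'\quad\Longrightarrow\quad|\hat f_s\pm\hat f_t|_q>\beta^k/2.\tag{3.7}$$
By symmetry we may assume that $m=n_k'>n_k$. Suppose that $|\hat f_s-\theta\hat f_t|_q\le\beta^k/2$ for some $\theta\in\{-1,1\}$. The number $\lambda=|f_s|_q/|f_t|_q$ satisfies $|\lambda-1|\le5\beta$, and $|f_s-\theta\lambda f_t|_q\le\beta^k$. Apply $R_m$, use (3.6) for both $s$ and $t$, and divide by $\beta^{k-1}$. This gives $|R_mg_k-\theta\lambda g_k'|_q\le13\beta$, so that
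$$|R_mg_k-\theta g_k'|_q\le18\beta.$$
In particular $|R_mg_k|_q\ge1-18\beta$, and therefore
$$|g_k-R_mg_k|_q^q\le1-(1-18\beta)^q.$$
By (3.4) we obtain $|g_k-\theta g_k'|_q<1/2$. This contradicts Theorem 2.2 and proves (3.7).

If $n_2=n_2'$, the last condition in (3.5) gives $|\hat f_s+\hat f_t|_q\ge\frac32-8\beta\ge1$. Together with (3.7) for $k=2$, this yields
$$|\hat f_s+\hat f_t|_q>\beta^2/2\qquad\text{for all }s,t\in S.\tag{3.8}$$

*Verification of* (C1)–(C3). Put $\varphi_s=f_s/\|f_s\|$, and choose $x_s\in Y$ with $\|x_s\|=\varphi_s(x_s)=1$. Property (C1) is clear. The map $\varphi\mapsto\varphi/|\varphi|_q$ is odd and Lipschitz on the unit sphere of $Y^*$, and it sends $\varphi_s$ to $\hat f_s$.

If $\varphi_s(x_t)>1-\gamma$, then $\|x_s+x_t\|>2-\gamma$ and $\|\varphi_s+\varphi_t\|>2-\gamma$. By uniform convexity, $\|x_s-x_t\|$ and $\|\varphi_s-\varphi_t\|$ are then uniformly small for small $\gamma$. Thus (C3) follows from (3.7).

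If $\varphi_s(x_t)<-1+\gamma$, then $\|\varphi_t-\varphi_s\|>2-\gamma$, so $\|\varphi_t+\varphi_s\|$ is uniformly small for small $\gamma$. Thus (C2) follows from (3.8).

*Reaching a subspace.* Let $M$ be closed and of infinite codimension, and let $\sigma\in\mathcal N$. Having chosen $(n_j,g_j)$ for $j<k$, choose a larger integer $n_k$ with $\pi(n_k)=\sigma(k)$ and $|R_{n_k}g_j|_q\le\beta^k$ for all $j<k$. When $k=2$, require also that $|g_1-d_{n_2}|_q\le1/4$. The subspace $\{g\in M^\perp\mid R_{n_k}g=g\}$ is closed and infinite-dimensional, so it contains some $g_k\in\Lambda_{n_k}$. The resulting $s\in S$ satisfies $\sigma^s=\sigma$ and $\varphi_s\in M^\perp$. □

For any $\kappa$-code we may decrease the numbers in (C3) so that
$$\gamma_k\downarrow0,\qquad\gamma_1\le\kappa,\qquad\varphi_s(x_t)\ge-1+\gamma_1\quad(s,t\in S).$$
We do so from now on, and we put
$$\delta=\gamma_1/8,\qquad r=(1+\kappa)^{-2}.$$
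Note that $x_t+\delta B\subseteq(1+2\kappa)B$ and $r(1+2\kappa)<1$.

**Lemma 3.3** *Let $s,t\in S$ and $y\in\delta B$. Suppose that $|\varphi_s(y)|\le\gamma_{k+1}/2$ for every $k\ge0$ with $\sigma^s|k=\sigma^t|k$. Then*
$$-1+\tfrac12\gamma_1\le\varphi_s(x_t+y)\le1-\tfrac12\bigl(1-\varphi_s(x_t)\bigr).\tag{3.9}$$

*Proof* The first inequality follows from the hypothesis with $k=0$. For the second, let $\theta=1-\varphi_s(x_t)\ge0$. We need to show that $\varphi_s(y)\le\theta/2$.

If $\theta=0$, then $\sigma^s=\sigma^t$ by (C3), and so $\varphi_s(y)=0$. Otherwise let $k\ge0$ be the least integer with $\gamma_{k+1}\le\theta$. Either $k=0$ or $\theta<\gamma_k$, and in both cases $\sigma^s|k=\sigma^t|k$. Hence $\varphi_s(y)\le\gamma_{k+1}/2\le\theta/2$. □

Call a closed subspace $M$ of $Y$ *admissible* if

- $M$ is finite-dimensional, or
- $Y$ is isomorphic to $\ell_p$ for some $1<p<\infty$ and $M$ has infinite codimension.

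**Theorem 3.1** *Let $Y$ be a separable infinite-dimensional Banach space, let $\mathcal K\subseteq\mathcal C(Y)$ be analytic, and let $\varepsilon>0$. There are a norm $\nu$, $\varepsilon$-close to $\|\cdot\|$, and a number $\delta>0$ with the following properties.*

1° *If $M$ is admissible, $C\in\mathcal K$ and $C\subseteq M$, then $P_M(b)=C$ for some $b\in Y\setminus M$. If also $C\subseteq\delta B$, then $b$ can be chosen with $\operatorname{dist}_\nu(b,M)=1$.*

2° *Every convex subset of $S_\nu$ with more than one point is contained in a set $x+\lambda C\subseteq S_\nu$, where $x\in Y$, $\lambda\ne0$ and $C\in\mathcal K$.*

*Proof* Suppose first that $Y$ is isomorphic to $\ell_p$, $1<p<\infty$. An arbitrarily small change of norm makes $Y$ and $Y^*$ uniformly convex. Indeed, for small $\eta>0$, the norm $(\|\cdot\|^2+\eta|\cdot|_q^2)^{1/2}$ on $Y^*$ is uniformly convex, so it is dual to a uniformly smooth norm $N$ on $Y$. Then $(N^2+\eta|\cdot|_p^2)^{1/2}$ is uniformly convex and uniformly smooth (see [3] for these standard facts).

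In every case, therefore, Lemma 3.1 or Lemma 3.2 allows us to fix a $\kappa$-code that reaches all admissible subspaces, with $\kappa$ as small as we wish. Take $\gamma_k$, $\delta$ and $r$ as above. It suffices to construct $\nu$ with $r\|\cdot\|\le\nu\le r^{-1}\|\cdot\|$.

We may add $\{0\}$ to $\mathcal K$. We may also replace each $C\in\mathcal K$ by
$$\frac{\delta}{\max\{\delta,\ \max_{c\in C}\|c\|\}}\,C.$$
This operation is continuous on $\mathcal C(Y)$ and fixes the subsets of $\delta B$, while $P_M(\lambda b)=\lambda P_M(b)$ for $\lambda>0$. So we assume that $\mathcal K$ is nonempty and that all its members lie in $\delta B$.

*Step 1: placing the faces.* By Lemma 2.2 we can write $\mathcal K=\{C_\sigma\mid\sigma\in\mathcal N\}$ with
$$\sigma|k=\tau|k\quad\Longrightarrow\quad d_H(C_\sigma,C_\tau)\le\gamma_{k+1}/4.\tag{3.10}$$
This also holds for $k=0$, since $2\delta=\gamma_1/4$. Put
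$$S_0=\{s\in S\mid\varphi_s=0\text{ on }C_{\sigma^s}\},\qquad F_s=x_s+C_{\sigma^s}\quad(s\in S_0).$$
If $s,t\in S_0$ and $y\in C_{\sigma^t}$, then $|\varphi_s(y)|\le2d_H(C_{\sigma^s},C_{\sigma^t})$. By (3.10) and Lemma 3.3, the inequalities (3.9) hold at every point $x_t+y$ of $F_t$.

Let
$$G=rB\cup\bigcup_{t\in S_0}\bigl(F_t\cup(-F_t)\bigr),$$
and let $\Gamma$ be the closed convex hull of $G$. Then $\Gamma\subseteq(1+2\kappa)B\subseteq3B$, and $|\varphi_s|\le1$ on $\Gamma$ for all $s\in S_0$. On $rB$ and on each set $-F_t$ we even have $\varphi_s\le1-\gamma_1/2$. Together with (3.9) and (C3), this gives the following fact.

(∗) *If $w\in G$, $s\in S_0$ and $\varphi_s(w)>1-\gamma_k/2$, then $w\in F_t$ for some $t\in S_0$. Every such $t$ satisfies $\sigma^s|k=\sigma^t|k$ and $\|x_s-x_t\|\le1/k$.*

We deduce that, for $s\in S_0$, $k\ge1$ and $w\in\Gamma$,
$$\operatorname{dist}(w,F_s)\le\frac1k+\frac{\gamma_{k+1}}4+\frac{12}{\gamma_k}\bigl(1-\varphi_s(w)\bigr),\tag{3.11}$$
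where the distance refers to $\|\cdot\|$. To see this, first let $w\in G$. If $\varphi_s(w)>1-\gamma_k/2$, use (∗) and (3.10). Otherwise the last term is at least $6\ge\operatorname{diam}\Gamma$. The inequality extends from $G$ to $\Gamma$, because both sides are continuous, the left side is convex and the right side is affine.

*Step 2: the norm.* Let $\nu_1$ be the Minkowski functional of $\Gamma$, and put
$$\nu_0(z)=\max\Bigl\{r\|z\|,\ \sup_{s\in S_0}|\varphi_s(z)|\Bigr\}.\tag{3.12}$$
Then $r\|\cdot\|\le\nu_0\le\nu_1\le r^{-1}\|\cdot\|$, and $\nu_0=\nu_1=1$ on each $F_s$. Since $Y$ is separable, it has an equivalent strictly convex norm $|\cdot|\le\nu_1$. Define
$$\mu_n=\left(1-\tfrac1n\right)\nu_1+\tfrac1n|\cdot|,\qquad\nu=\sum_{n\ge1}2^{-n}\max\{\nu_0,\mu_n\}.$$
We have $\nu_0\le\nu\le\nu_1$. In particular, $F_s\subseteq S_\nu$ for all $s\in S_0$.

We claim that $\nu_0=\nu_1=1$ on every nondegenerate segment $I\subseteq S_\nu$. Each of the convex functions $\max\{\nu_0,\mu_n\}$ is affine on $I$, since their weighted sum is constant there. Suppose that $\nu_0<\nu_1$ at some point of $I$. As $\mu_n\to\nu_1$, there are $n$ and a nondegenerate segment $[a,a']\subseteq I$ on which $\nu_0<\mu_n$. Then $\mu_n$ is affine on $[a,a']$, which forces $|a+a'|=|a|+|a'|$. By strict convexity, $a$ and $a'$ are positive multiples of each other. This is impossible for distinct points of $S_\nu$, and the claim follows.

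Consequently, every convex subset of $S_\nu$ with more than one point lies in $\Gamma\cap\{\nu_0=1\}$.

*Step 3: proof of* 1°. For $s\in S_0$, the set
$$\Phi_s=\{z\in Y\mid\nu(z)\le1,\ \varphi_s(z)=1\}$$
is a convex subset of $S_\nu$ containing $F_s$. If it is a singleton, it equals $F_s$. Otherwise it lies in $\Gamma$, and letting $k\to\infty$ in (3.11) again gives $\Phi_s=F_s$.

Now let $M$ be admissible and $C=C_\sigma\subseteq M$. Choose $s\in S$ with $\sigma^s=\sigma$ and $\varphi_s\in M^\perp$. Then $s\in S_0$, and for all $m\in M$,
$$\nu(m+x_s)\ge\varphi_s(m+x_s)=1.$$
Equality holds exactly when $m+x_s\in\Phi_s=x_s+C$. Thus $b=-x_s$ satisfies $P_M(b)=C$ and $\operatorname{dist}_\nu(b,M)=1$.

*Step 4: proof of* 2°. Let $D\subseteq S_\nu$ be convex, with more than one point. We may assume that $D$ is closed. Choose a dense sequence $(z_j)$ in $D$ and put $z=\sum_j2^{-j}z_j\in D$.

By Step 2, $D\subseteq\Gamma$ and $\nu_0(z)=1$, whereas $r\|z\|<1$. Replacing $D$ by $-D$ if necessary, we find $s_n\in S_0$ with $\varphi_{s_n}(z)\to1$. Since $\varphi_{s_n}\le1$ on $D$, it follows that $\varphi_{s_n}(z_j)\to1$ for each $j$.

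Fix $k$. For all large $n$ and $n'$ we have
$$(\varphi_{s_n}+\varphi_{s_{n'}})(z)>2-\gamma_k/2.$$
The same inequality then holds at some point $w\in G$, and both functionals exceed $1-\gamma_k/2$ at $w$. Applying (∗) to both of them, with the same $t$, we obtain
$$\sigma^{s_n}|k=\sigma^{s_{n'}}|k,\qquad\|x_{s_n}-x_{s_{n'}}\|\le2/k.$$
Hence $\sigma^{s_n}$ converges to some $\sigma\in\mathcal N$, and $x_{s_n}$ converges to some $x\in Y$. By (3.10), the sets $F_{s_n}$ converge in the Hausdorff metric to $x+C_\sigma$, which therefore lies in $S_\nu$.

Finally, apply (3.11) with $w=z_j$ and $s=s_n$, and let first $n\to\infty$ and then $k\to\infty$. This gives $z_j\in x+C_\sigma$ for all $j$. Thus $D\subseteq x+C_\sigma$. □

Separability is not needed if one only wants to create flat subspaces.

**Theorem 3.2** *Let $Y$ be any infinite-dimensional Banach space and let $\varepsilon>0$. There is a norm, $\varepsilon$-close to $\|\cdot\|$, for which every finite-dimensional subspace is flat. For this norm every finite-rank operator into $Y$ admits a local maximum point, and no nonzero finite-dimensional subspace is Chebyshev.*

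*Proof* Take the code of Lemma 3.1, with $(1+\kappa)^2\le1+\varepsilon$. Apply Lemma 2.2 in $c_0$ to list all nonempty compact convex subsets of the closed ball of radius $\delta$ about the origin as $(C_\sigma)_{\sigma\in\mathcal N}$, so that (3.10) holds. Put
$$S_0=\{s\in S\mid\psi_s=0\text{ on }C_{\sigma^s}\},\qquad F_s=x_s+\{y\in\delta B\mid T(y)\in C_{\sigma^s}\},$$
and define $\nu_0$ by (3.12). This norm is $\varepsilon$-close to $\|\cdot\|$.

If $s,t\in S_0$ and $x_t+y\in F_t$, then
$$|\varphi_s(y)|=|\psi_s(T(y))|\le2d_H(C_{\sigma^s},C_{\sigma^t}).$$
Lemma 3.3 gives $|\varphi_s|\le1$ on $F_t$. As $\varphi_t=1$ and $r\|\cdot\|<1$ on $F_t$, we conclude that $\nu_0=1$ on $F_t$.

Given a finite-dimensional subspace $M$, choose $\sigma$ with $C_\sigma=T(\delta B\cap M)$, and then $s\in S$ with $\sigma^s=\sigma$ and $\varphi_s\in M^\perp$. Then $s\in S_0$ and $x_s+\delta(B\cap M)\subseteq F_s$. So $M$ is flat. The remaining assertions follow from Lemma 2.1, the null operator being a trivial case. □

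## 4 Applications

Let $\mathcal E$ be a family of nonzero finite-dimensional subspaces of a separable Banach space $Y$. We call it *hereditary* if it contains every nonzero subspace of each of its members. We call it *analytic* if, for each $d\ge1$, the set $\mathcal B_d\subseteq Y^d$ of ordered bases of its $d$-dimensional members is analytic.

**Theorem 4.1** *Let $Y$ be a separable infinite-dimensional Banach space, and let $\mathcal E$ be a family of nonzero finite-dimensional subspaces of $Y$. The following conditions are equivalent.*

1° *There is an equivalent norm for which a nonzero finite-rank operator $A$ into $Y$ admits a local maximum point if and only if $\operatorname{Im}(A)\in\mathcal E$.*

2° *For every $\varepsilon>0$ there is such a norm that is $\varepsilon$-close to $\|\cdot\|$.*

3° *The family $\mathcal E$ is hereditary and analytic.*

*Proof* By Lemma 2.1, the property required of the norm is that $\mathcal E$ be its family of nonzero finite-dimensional flat subspaces. Clearly 2° implies 1°.

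Assume 1°, with the norm $\nu$. Subspaces of flat subspaces are flat, so $\mathcal E$ is hereditary. The span of linearly independent vectors $y_1,\dots,y_d$ is flat if and only if there are $x\in Y$ and $\lambda>0$ with
$$\nu(x)=\nu(x\pm\lambda y_i)=1\qquad(i=1,\dots,d).\tag{4.1}$$
Indeed, (4.1) implies that the convex function $\nu$ attains its maximum over $x+\lambda\operatorname{conv}\{\pm y_1,\dots,\pm y_d\}$ at the centre of that set, so it is constant there. Thus $\mathcal B_d$ is the projection of a Borel subset of $Y^d\times Y\times\mathbb R$. This proves 3°.

Assume 3°. The family
$$\mathcal K=\bigl\{\operatorname{conv}\{\pm y_1,\dots,\pm y_d\}\ \big|\ d\ge1,\ (y_1,\dots,y_d)\in\mathcal B_d\bigr\}$$
is analytic. Let $\nu$ be the norm given by Theorem 3.1. By part 1° of that theorem, for each $E\in\mathcal E$ there is $b\notin E$ such that $P_E(b)$ has interior points relative to $E$. Hence $E$ is flat. By part 2°, each nonzero flat subspace is contained in the span of a member of $\mathcal K$, and so belongs to $\mathcal E$ by heredity. This proves 2°. □

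*Example 4.1* Fix an integer $d\ge0$. Every separable infinite-dimensional Banach space has an equivalent norm for which a finite-rank operator admits a local maximum point exactly when its rank is at most $d$. The case $d=0$ is strict convexity, as characterized in [1, Corollary 4.2].

Let $D(\nu)$ be the set of nonzero vectors parallel to a nondegenerate segment in $S_\nu$.

**Corollary 4.1** *Let $Y$ be a separable infinite-dimensional Banach space, and let $D\subseteq Y\setminus\{0\}$ be invariant under multiplication by nonzero scalars. Then $D=D(\nu)$ for some equivalent norm $\nu$ if and only if $D$ is analytic. In that case $\nu$ can be chosen so that an admissible subspace is Chebyshev if and only if it is disjoint from $D$.*

*Proof* Necessity follows from (4.1) with $d=1$. For sufficiency, apply Theorem 3.1 to $\mathcal K=\{[-y,y]\mid y\in D\}$. Its two parts give $D\subseteq D(\nu)$ and $D(\nu)\subseteq D$.

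By part 1°, an admissible subspace that meets $D$ is not Chebyshev. Conversely, let $M$ be admissible and disjoint from $D$. Best approximations from $M$ exist, since $M$ is reflexive. They are unique, since the difference of two distinct ones would belong to $M\cap D(\nu)$. □

*Example 4.2* Let $L$ be a line through the origin of such a space and take $D=Y\setminus L$. For the resulting norm, $L$ is the only nonzero finite-dimensional Chebyshev subspace. If $Y=\ell_2$, it is the only nonzero Chebyshev subspace of infinite codimension.

**Corollary 4.2** *A nonzero Banach space is finite-dimensional if and only if it has a one-dimensional Chebyshev subspace for every equivalent norm.*

*Proof* In finite dimensions, $D(\nu)$ is a Lebesgue null set by [4], and each nonzero vector outside it spans a Chebyshev subspace. The converse follows from Theorem 3.2. □

We finally take for $\mathcal K$ the family of all nonempty compact convex sets.

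**Corollary 4.3** *Let $Y$ be isomorphic to $\ell_p$, $1<p<\infty$, and let $\varepsilon>0$. There is a norm, $\varepsilon$-close to $\|\cdot\|$, with the following properties.*

1° *For every closed subspace $M$ of infinite codimension and every nonempty compact convex set $C\subseteq M$, there is $b\in Y$ with $P_M(b)=C$.*

2° *Every nonzero Chebyshev subspace has finite codimension.*

3° *If $X$ is a normed space and $A:X\to Y$ is a compact operator such that the closure of its range has infinite codimension, then $A$ admits a local maximum point.*

*Proof* Assertion 1° is Theorem 3.1 with $\mathcal K=\mathcal C(Y)$. Taking a nondegenerate segment for $C$ gives 2°. For 3°, let $M$ be the closure of $\operatorname{Im}(A)$ and let $C$ be the closure of the image of the unit ball of $X$. Choose $b$ as in 1°. By Lemma 2.1, the solution set of $f_{A,b}$ contains that ball, so the origin is a local maximum point. □

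*Remark 4.1* Assertion 1° cannot be extended to all proper closed subspaces. If $Y$ is separable and reflexive, then by Mazur's theorem the dual of any equivalent norm is Gâteaux differentiable at some $\varphi\ne0$ (see [3]). This functional attains its maximum over the unit ball at exactly one point, so $\operatorname{Ker}(\varphi)$ is a Chebyshev hyperplane.

*Remark 4.2* The use of distortion is not an artifact of the proof. Let $\nu$ and $\delta$ satisfy the conclusion of Theorem 3.1 for $Y=\ell_2$, $\mathcal K=\mathcal C(Y)$ and $\varepsilon=1$. Identify $\ell_2$ with its dual. We show that the dual norm $\nu^*$ distorts $\ell_2$.

Suppose that $a\|w\|\le\nu^*(w)\le\lambda a\|w\|$ on an infinite-dimensional closed subspace $W$, where $a>0$. Take $y\in W$ with $\|y\|=\delta$, and let $M=(W\cap y^\perp)^\perp$. This subspace contains $y$ and has infinite codimension. So there is $b$ with
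$$\operatorname{dist}_\nu(b,M)=\nu(b\pm y)=1.$$
The Hahn–Banach theorem gives $\varphi\in W\cap y^\perp$ with $\nu^*(\varphi)=\langle\varphi,b\rangle=1$. Then $a\|\varphi\|\le1$ and $\|\varphi\|\ge1/2$. With $g=\|\varphi\|y/2$ we obtain
$$2\lambda\sqrt{1+\delta^2/4}\ \ge\ \nu^*(\varphi+g)+\nu^*(\varphi-g)\ \ge\ \langle\varphi+g,b+y\rangle+\langle\varphi-g,b-y\rangle\ \ge\ 2\,(1+\delta^2/4).$$
Hence $\lambda\ge\sqrt{1+\delta^2/4}$ for every such $W$. Thus Theorem 3.1 itself implies that Hilbert space is distortable.
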